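# Constant-factor agnostic learning of rankings from $n\log^{\delta}n$ random games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the gambling problem, in which a learner predicts games among $n$ teams and competes with the best ranking. For independent games and fixed accuracy, $O(n)$ games suffice statistically. The best known polynomial-time method uses the log-determinant regularizer and needs $O(n\log^2n)$ games. We remove almost all of this overhead at the price of a constant factor in the error. Suppose that games and outcomes are drawn independently from an arbitrary distribution on which the best ranking has error $\mathrm{opt}$. For every fixed $\delta>0$, our polynomial-time algorithm reaches expected error $O(\mathrm{opt}/\delta)+\varepsilon$ from $O(n\log^{\delta}n\cdot\varepsilon^{-1}\log\varepsilon^{-1})$ games. With the factor $O(\log\log n)$ on $\mathrm{opt}$, the dependence on $n$ drops to $n(\log\log n)^8$. The predictor need not be a ranking. We also obtain a mistake bound for arbitrary games presented in random order. Adversarial order is not covered.

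**Keywords:** Online gambling, log-determinant, agnostic learning, random walks

## 1. Introduction

Online gambling is a basic example of online matrix prediction. In each round, (i) two of $n$ teams meet, (ii) the algorithm predicts the winner, and (iii) the outcome is revealed. The benchmark is the ranking that makes the fewest mistakes in hindsight. Kleinberg et al. (2010) and Abernethy (2010) asked whether an efficient algorithm can learn as quickly as an inefficient one.

The direct approach is to fit a ranking to the observed games, which is the minimum feedback arc set problem. Its best known approximation ratio is $O(\log n\log\log n)$ (Seymour, 1995; Even et al., 1998), and every constant ratio is Unique-Games-hard (Guruswami et al., 2011).

Hazan et al. (2012) avoided this difficulty by predicting with a semidefinite relaxation, and obtained regret $O(\sqrt{nT\log^3n})$. Moridomi et al. (2014), building on Christiano (2014), showed that the log-determinant is the better regularizer for sparse loss matrices. Their bounds are optimal for max-cut and collaborative filtering. For gambling their bound is $O(\sqrt{nT\log^2n})$, which says nothing until about $n\log^2n$ games have been played. To our knowledge, no polynomial-time method was known to come within a constant factor of the best ranking from fewer games, even if the games are independent.

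In this paper we show that, for independent games, the exponent $2$ can be replaced by any positive constant. Our technical contributions are

1. a regret bound for the log-determinant when the loss matrices are *diffuse*, which is smaller than the bound for sparse ones;
2. an inequality for random walks, which predicts a game by comparing teams at distance at least $k$ from its two players and so makes the loss matrices diffuse;
3. a learner for the remaining case, in which the walks do not spread.

Table 1 summarizes the resulting trade-off.

**Table 1:** Independent games sufficient for error $C\cdot\mathrm{opt}+\varepsilon$ in polynomial time, for fixed $\varepsilon$ and $\delta$. Every algorithm needs $\Omega(n)$ games.

| Method | Factor $C$ | Games |
|---|---|---|
| feedback arc set (Even et al., 1998) | $O(\log n\log\log n)$ | $O(n)$ |
| matrix entropy (Hazan et al., 2012) | $1$ | $O(n\log^3n)$ |
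| log-determinant (Moridomi et al., 2014) | $1$ | $O(n\log^2n)$ |
| Corollary 3 | $O(1/\delta)$ | $O(n\log^\delta n)$ |
| Corollary 4 | $O(\log\log n)$ | $O(n(\log\log n)^8)$ |

These results require independent games or random order, and they lose a factor on $\mathrm{opt}$. They do not improve the regret bound for adversarial sequences.

Several ingredients come from earlier work.

- Strong convexity with respect to the losses is due to Christiano (2014) and Moridomi et al. (2014). Awasthi et al. (2015) analyzed the Hessian directly, and Moridomi et al. (2017) treated losses of bounded entrywise $\ell_1$ norm.
- Herbster et al. (2020) and Liu et al. (2020) obtain improved bounds from side information supplied to the learner. We construct such information from the games themselves.
- The principle that a random walk either spreads or exposes small sets appears in Arora et al. (2015) and Hopkins et al. (2020).
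- Our last step is a variant of smooth boosting (Servedio, 2003).

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $n\ge16$. Logarithms are natural unless a base is shown. The identity matrix is $\mathrm E$, the $a$-th unit vector is $e_a$, and $\mathrm A\bullet\mathrm B$ is the Frobenius inner product. The positive semidefinite $D\times D$ matrices form the set $\mathbb S_+^{D\times D}$. Total variation distance is denoted by $\mathrm{TV}$.

Inequalities between matrices are entrywise. The *mass* of a nonnegative $N\times N$ matrix is $|\mathrm A|=\frac1N\sum_{a,b}\mathrm A(a,b)$. We call $\mathrm A$ *substochastic* if all its row sums and all its column sums are at most one. Such matrices are closed under products and transposes. They satisfy

$$|\mathrm A\Delta\mathrm B|\le|\Delta|\qquad\text{for all }\Delta\ge0.\tag{1}$$

We make no attempt to optimize constants.

## 3. The gambling problem

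### 3.1. Setting

A *game* is an ordered pair $(a,b)$ of distinct teams, where $a$ is the loser and $b$ the winner. Games are drawn independently from an unknown distribution $\mu$. Both the schedule and the noise are encoded in $\mu$, and neither is restricted.

A *ranking* is an injective map $x:[n]\to\mathbb R$. The game $(a,b)$ is an *upset* for $x$ if $x_a>x_b$. Let $\mathrm{opt}(\mu)$ be the least probability of an upset over all rankings.

A *predictor* is a real function with $F(a,b)=-F(b,a)$. When $a$ and $b$ meet, it picks $b$ if $F(a,b)>0$. Its error and its advantage are

$$\mathrm{err}_\mu(F)=\Pr_{(a,b)\sim\mu}[F(a,b)\le0],\qquad\mathrm{adv}_\mu(F)=\mathbb E_{(a,b)\sim\mu}F(a,b).$$

Rankings realize every orientation of a spanning tree. Hence $\Omega(n/\varepsilon)$ games are necessary for error $\varepsilon$, even when $\mathrm{opt}(\mu)=0$.

### 3.2. The semidefinite relaxation (existing method)

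Let $\mathcal Z(D,\beta)$ consist of the matrices $\mathrm Z\in[-1,1]^{D\times D}$ of the form $\mathrm Z(a,b)=\langle y_a,y'_b\rangle$ with $\|y_a\|_2^2,\|y'_b\|_2^2\le\beta$. The *comparison matrix* of a ranking $x$ is $\mathrm W(a,b)=\mathrm{sign}(x_b-x_a)$.

**Lemma 1 (Decomposition; cf. Hazan et al., 2012)** *Every $D\times D$ comparison matrix belongs to $\mathcal Z(D,\lceil\log_2D\rceil)$.*

A proof is in the Appendix. Learning $\mathcal Z(n,\beta)$ from single entries takes $O(n\beta^2)$ examples, and this is the source of the factor $\log^2n$. A better decomposition cannot remove it, because the order of $\beta$ in Lemma 1 is tight (Kwapień and Pełczyński, 1970).

## 4. Regret for diffuse loss matrices

In online linear optimization, the algorithm chooses $\mathrm X_t$ in a compact convex set $\mathcal K$ and then suffers the loss $\mathrm L_t\bullet\mathrm X_t$. Follow the Regularized Leader (FTRL), with regularizer $R$ and rate $\xi$, chooses

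$$\mathrm X_t=\arg\min_{\mathrm X\in\mathcal K}\Big(R(\mathrm X)+\xi\sum_{j<t}\mathrm L_j\bullet\mathrm X\Big).$$

**Lemma 2 (FTRL; Moridomi et al., 2014, Lemma 2)** *Suppose that $R$ varies by at most $H_0$ on $\mathcal K$, and that for all $t$ and all $\mathrm X,\mathrm Y\in\mathcal K$,*

$$R(\mathrm X)\ge R(\mathrm Y)+\nabla R(\mathrm Y)\bullet(\mathrm X-\mathrm Y)+\tfrac s2\,|\mathrm L_t\bullet(\mathrm X-\mathrm Y)|^2 .$$

*Then the regret after $T$ rounds is at most $H_0/\xi+\xi T/s$.*

For $0<\rho\le1$, a vector $\phi$ is *$\rho$-diffuse* if $\|\phi\|_1\le1$ and $\|\phi\|_2^2\le\rho$. A loss matrix is $\rho$-diffuse if it is a convex combination of matrices $\frac12(\phi\psi^{\mathsf T}+\psi\phi^{\mathsf T})$ with $\rho$-diffuse $\phi$ and $\psi$. Sparse losses correspond to $\rho=1$. When $\rho$ is small, we can add a larger multiple of the identity inside the determinant.

**Theorem 1 (Diffuse losses)** *Let $\mathcal K\subseteq\{\mathrm X\in\mathbb S_+^{D\times D}:\mathrm X(i,i)\le\beta\ \forall i\}$, and let all loss matrices be $\rho$-diffuse. With a suitable rate, FTRL with $R(\mathrm X)=-\log\det(\mathrm X+\frac\beta\rho\mathrm E)$ has regret at most $4\beta\sqrt{\rho DT}$.*

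**Proof** For $\mathrm X\in\mathcal K$ we have $0\le R(0)-R(\mathrm X)\le\frac\rho\beta\mathrm{Tr}(\mathrm X)\le\rho D$. So we may take $H_0=\rho D$.

Put $\mathrm Y=\mathrm X+\frac\beta\rho\mathrm E$. The entries of $\mathrm X$ are at most $\beta$ in absolute value, so every $\rho$-diffuse $\phi$ satisfies $\phi^{\mathsf T}\mathrm Y\phi\le2\beta$. For symmetric $\Delta$, the Cauchy–Schwarz inequality gives

$$|\phi^{\mathsf T}\Delta\psi|\le2\beta\,\|\mathrm Y^{-1/2}\Delta\mathrm Y^{-1/2}\|_{\mathrm{Fr}}.$$

By convexity the same bound holds for $|\mathrm L_t\bullet\Delta|$. The square of this Frobenius norm is the second derivative of $R$ at $\mathrm X$ in the direction $\Delta$. By Taylor's theorem, Lemma 2 applies with $s=1/(4\beta^2)$. The best rate gives $2\sqrt{H_0T/s}=4\beta\sqrt{\rho DT}$. ■

Now suppose that each ordered pair $(a,b)$ has known $\rho$-diffuse *features* $\phi_{ab},\psi_{ab}\in\mathbb R^D$. Every $\mathrm Z\in\mathcal Z(D,\beta)$ defines a predictor

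$$h_{\mathrm Z}(a,b)=\tfrac12\big(\phi_{ab}^{\mathsf T}\mathrm Z\psi_{ab}-\phi_{ba}^{\mathsf T}\mathrm Z\psi_{ba}\big)\in[-1,1].$$

**Lemma 3 (Learning with features)** *From $m$ independent games drawn from a distribution $\nu$, one can compute in polynomial time a predictor $h$ with values in $[-1,1]$ such that*

$$\mathbb E\,\mathrm{adv}_\nu(h)\ge\max_{\mathrm Z\in\mathcal Z(D,\beta)}\mathrm{adv}_\nu(h_{\mathrm Z})-6\beta\sqrt{\rho D/m}.$$

**Proof** Let $\mathcal K$ consist of the matrices in $\mathbb S_+^{2D\times2D}$ whose diagonal is at most $\beta$ and whose upper right block has entries in $[-1,1]$. These blocks form exactly $\mathcal Z(D,\beta)$. The loss $-h_{\mathrm Z}(a_t,b_t)$ is given by a $\rho$-diffuse matrix, so Theorem 1 bounds the regret by $4\beta\sqrt{2\rho Dm}$.

Output the average of the $m$ predictors used by FTRL. Each is independent of the game on which it is evaluated, so taking expectations proves the bound. Since $4\sqrt2<6$, it suffices to solve the convex programs to inverse polynomial accuracy. ■

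## 5. A weak learner

In this section we obtain a small advantage whenever upsets are rare. Fix an integer $1\le k\le\log n$ and set

$$\eta=\frac1{10^5k},\qquad\beta=\Big\lceil\log_2\frac{2n}\eta\Big\rceil,\qquad\rho=\beta^{-2},\qquad\theta=\rho^{1/k},$$

$$K=800k,\qquad\Lambda=\frac{6K^2}{\theta\rho},\qquad\beta'=\lceil\log_2\Lambda\rceil,\qquad d=\Big\lceil\frac{108\,\beta'^2}{\theta\eta^2}\Big\rceil .$$

Then $d\ge\eta^{-2}$, $d\ge2/\theta$, and $d=O(k^2(\log n)^{2/k}(\log\log n)^2)$.

### 5.1. Balancing the teams

Let $p$ and $q$ be the distributions of the loser and the winner under $\mu$. Let $\hat p$ and $\hat q$ be their empirical versions on $m_0=\lceil16n/\eta^2\rceil$ games. The *score predictor* is

$$h_0(a,b)=\tfrac12(\sigma_b-\sigma_a),\qquad\sigma_i=\mathrm{sign}(\hat q_i-\hat p_i).$$

Split team $i$ into $n_i=\lfloor\hat p_in/\eta\rfloor+1$ copies. The total number $N$ of copies lies between $n/\eta$ and $2n/\eta$. Replacing each player of a game by a uniformly random copy turns $\mu$ into a distribution $\nu$ on $[N]^2$.

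A ranking of the teams extends to the copies with the same probability of an upset. Conversely, averaging a predictor over the copies gives a predictor on the teams with the same advantage.

**Lemma 4 (Scores or balance)** *With probability at least $1/2$, either $\mathrm{adv}_\mu(h_0)\ge\eta/2$, or both marginals of $\nu$ are within total variation distance $3\eta$ of uniform.*

**Proof** The sum $\mathrm{TV}(p,\hat p)+\mathrm{TV}(q,\hat q)$ has expectation at most $\sqrt{n/m_0}\le\eta/4$. With probability at least $1/2$ it is at most $\eta/2$, and we assume this. Then

$$\mathrm{adv}_\mu(h_0)=\tfrac12\langle\sigma,q-p\rangle\ge\mathrm{TV}(\hat p,\hat q)-\eta/2 .$$

This gives the first alternative if $\mathrm{TV}(\hat p,\hat q)\ge\eta$.

Otherwise, note that $(n_i/N)_i$ is a mixture of $\hat p$ and another distribution of weight at most $n/N\le\eta$. By the triangle inequality it is within $3\eta$ of both $p$ and $q$. These two distances equal the distances of the marginals of $\nu$ from uniform. ■

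We call $\nu$ *regular* if the second alternative holds and some ranking $x$ of the copies has upset probability at most $\eta$. In that case $\mathrm W$ denotes the comparison matrix of $x$, and we write

$$V(\mathrm A)=\tfrac1N\,\mathrm A\bullet\mathrm W .$$

The constructions below can be carried out for any $\nu$. Only their analysis uses regularity.

### 5.2. Walking from losers to winners

A *layer* is built from $m=Nd$ fresh games drawn from $\nu$. We scan them in order and keep a game unless its loser already has $d$ kept losses or its winner already has $d$ kept wins. Let $\mathrm Q(a,b)$ be the number of kept games equal to $(a,b)$, divided by $d$. Then $\mathrm Q$ is substochastic. Put $\bar{\mathrm Q}=\mathbb E\mathrm Q$.

**Lemma 5 (Layers)** *Let $\nu$ be regular. Then $\bar{\mathrm Q}\le N\nu$ and $|\bar{\mathrm Q}|\ge1-8\eta$. Moreover, there is a doubly stochastic $\mathrm M\ge\bar{\mathrm Q}$ whose entries with $x_a\ge x_b$ have mass at most $9\eta$.*

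**Proof** The first inequality holds because $m/d=N$.

Let $l_a$ count all losses of $a$ among the $m$ games. At most $\sum_a(l_a-d)_+$ games are dropped because of their loser, and

$$\mathbb E\sum_a(l_a-d)_+\le\sum_a(\mathbb El_a-d)_++\sum_a\sqrt{\mathbb El_a}\le3\eta m+\sqrt{mN}\le4\eta m .$$

The same bound holds for winners. Hence $|\bar{\mathrm Q}|\ge1-8\eta$.

To obtain $\mathrm M$, add to $\bar{\mathrm Q}$ the outer product of its row deficits and column deficits, divided by their common sum. Nothing is added if that sum is zero. This adds mass at most $8\eta$, and upsets contribute at most $\eta$. ■

The next lemma is the key to the algorithm. It compares two walks that both begin and end with $k$ upward steps, and shows that their middle steps still matter.

**Lemma 6 (Zigzag inequality)** *Let $\mathrm M$ be doubly stochastic, and let its entries with $x_a\ge x_b$ have mass $\zeta$. Then*

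$$V(\mathrm M^{4k})-V\big(\mathrm M^k(\mathrm M^{\mathsf T})^{2k}\mathrm M^k\big)\ge\tfrac1{27}-8k\zeta .$$

**Proof** An $\mathrm M$-walk with a uniform start is stationary. With probability at least $1-4k\zeta$, each of its first $4k$ steps increases $x$. Hence $V(\mathrm M^{4k})\ge1-8k\zeta$.

Now take a stationary walk $z_0,\dots,z_{2k}$. Independently, let $v$ be the end of a new $k$-step $\mathrm M$-walk from $z_0$, and let $u$ be the end of a $k$-step $\mathrm M^{\mathsf T}$-walk from $z_{2k}$. The law of $(u,v)$ is $\frac1N\mathrm M^k(\mathrm M^{\mathsf T})^{2k}\mathrm M^k$. Define

$$P_1=\Pr[x_v\le x_{z_k}\mid z_0,\dots,z_{2k}],\qquad P_2=\Pr[x_u\ge x_{z_k}\mid z_0,\dots,z_{2k}].$$

Given $z_0$, the points $v$ and $z_k$ have the same law. So $P_1$ is a distribution function evaluated at a sample from its own distribution, and $\Pr[P_1\le1/3]\le1/3$. Given $z_{2k}$, the points $u$ and $z_k$ have the same law, because $\mathrm M^{\mathsf T}$ is the time reversal of $\mathrm M$. So $\Pr[P_2\le1/3]\le1/3$ as well.

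Thus both $P_1$ and $P_2$ exceed $1/3$ with probability at least $1/3$. Since $u$ and $v$ are independent given the walk,

$$\Pr[x_v\le x_u]\ge\mathbb E[P_1P_2]\ge\tfrac1{27}.$$

On this event $\mathrm W(u,v)\le0$. Hence $V(\mathrm M^k(\mathrm M^{\mathsf T})^{2k}\mathrm M^k)\le26/27$. ■

Build independent layers $\mathrm Q_1,\dots,\mathrm Q_k$, and put $\mathrm G_0=\mathrm E$ and $\mathrm G_r=\mathrm Q_r\mathrm G_{r-1}$. Let $\mathrm G$ be $\mathrm G_k$ with every entry larger than $\rho$ replaced by zero. The analysis splits according to the expected mass removed,

$$\chi=\mathbb E\,|\mathrm G_k-\mathrm G| .$$

### 5.3. When the walks spread

Let $\mathrm G'$ be an independent copy of $\mathrm G$, and let $\mathrm P_1,\dots,\mathrm P_{2k-1}$ be further independent layers. For $0\le s<2k$, define

$$\mathrm A_s=\mathrm G\,\mathrm P_1^{\mathsf T}\cdots\mathrm P_s^{\mathsf T},\qquad\mathrm B_s=\mathrm P_{s+1}\cdots\mathrm P_{2k-1}\mathrm G',\qquad\phi_{ab}=\mathrm A_se_a,\qquad\psi_{ab}=\mathrm B_s^{\mathsf T}e_b .$$

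These features have $\ell_1$ norm at most one and entries in $[0,\rho]$, so they are $\rho$-diffuse. Let $h_s^{\mathrm{walk}}$ be the output of Lemma 3 for these features, the class $\mathcal Z(N,\beta)$, and $m$ fresh games.

**Lemma 7 (Walk predictors)** *If $\nu$ is regular and $\chi\le1/200$, then $\mathbb E\,\mathrm{adv}_\nu(h_s^{\mathrm{walk}})\ge\eta$ for some $s$.*

**Proof** Let $\mathrm M$ be given by Lemma 5, and put $\bar{\mathrm G}=\mathbb E\mathrm G$. By independence, $\bar{\mathrm G}\le\bar{\mathrm Q}^k\le\mathrm M^k$. By (1), $|\mathrm M^k-\bar{\mathrm G}|\le8k\eta+\chi$.

In both products of Lemma 6, replace the two outer factors $\mathrm M^k$ by $\bar{\mathrm G}$, and replace $\mathrm M$ by $\bar{\mathrm Q}$ in the $2k$ inner factors. By (1), each value of $V$ changes by at most $32k\eta+2\chi$. Since $\zeta\le9\eta$, we get

$$V\Big(\bar{\mathrm G}\big(\bar{\mathrm Q}^{2k}-(\bar{\mathrm Q}^{\mathsf T})^{2k}\big)\bar{\mathrm G}\Big)\ge\tfrac1{27}-136k\eta-4\chi\ge\tfrac1{100}.$$

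As in a hybrid argument, we reverse the inner steps one at a time:

$$\bar{\mathrm Q}^{2k}-(\bar{\mathrm Q}^{\mathsf T})^{2k}=\sum_{s=0}^{2k-1}(\bar{\mathrm Q}^{\mathsf T})^s(\bar{\mathrm Q}-\bar{\mathrm Q}^{\mathsf T})\bar{\mathrm Q}^{2k-1-s}.$$

All factors of $\mathrm A_s$ and $\mathrm B_s$ are independent. Therefore some $s$ satisfies

$$\mathbb E\,V\big(\mathrm A_s(\bar{\mathrm Q}-\bar{\mathrm Q}^{\mathsf T})\mathrm B_s\big)\ge\frac1{200k}.$$

For the features belonging to this $s$, the definition of $h_{\mathrm W}$ gives

$$\sum_{a,b}\frac{\bar{\mathrm Q}(a,b)}N\,h_{\mathrm W}(a,b)=\tfrac12V\big(\mathrm A_s(\bar{\mathrm Q}-\bar{\mathrm Q}^{\mathsf T})\mathrm B_s\big).$$

The difference $\nu-\bar{\mathrm Q}/N$ is nonnegative and sums to at most $8\eta$. Hence $\mathbb E\,\mathrm{adv}_\nu(h_{\mathrm W})\ge\frac1{400k}-8\eta$.

By Lemma 1, $\mathrm W\in\mathcal Z(N,\beta)$. The loss in Lemma 3 is $6\beta\sqrt{\rho N/m}=6/\sqrt d\le6\eta$. The remaining advantage is at least $\frac1{400k}-14\eta\ge\eta$. ■

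### 5.4. When the walks do not spread

In this case we cover many games by small sets of copies, on which Lemma 1 is cheap.

Fix $r\in[k]$. Let $\mathrm C(a,b)$ be the number of occurrences of $(a,b)$ among all $m$ games drawn for $\mathrm Q_r$, kept or not, divided by $d$. Define $\mathrm C'$ in the same way from the first $m-1$ of these games. Put

$$\mathrm H=\mathrm C\,\mathrm G_{r-1},\qquad\mathrm H'=\mathrm C'\mathrm G_{r-1},\qquad\mathrm J=\tfrac2\theta\mathrm H'+\mathrm G_{r-1}.$$

For each $c\in[N]$, draw an independent uniform $\tau_c\in(0,1)$ and form the set $U_c=\{z:\mathrm J(z,c)\ge\tau_c\}$. Discard the sets with more than $\Lambda$ elements. A pair is *covered* if a remaining set contains both of its members.

The features are indexed by the pairs $(c,z)$ with $z$ in a remaining set $U_c$. For a covered pair $\{a,b\}$, take the first $c$ that covers it and let $\phi_{ab}=e_{(c,a)}$ and $\psi_{ab}=e_{(c,b)}$. Other pairs get zero features. These features are $1$-diffuse.

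Let $D$ be their dimension. Let $h_r^{\mathrm{set}}$ be the output of Lemma 3 for $\mathcal Z(D,\beta')$ and $m$ fresh games, or the zero predictor if $D=0$.

**Lemma 8 (Small-set predictors)** *If $\nu$ is regular and $\chi>1/200$, then $\mathbb E\,\mathrm{adv}_\nu(h_r^{\mathrm{set}})\ge\eta$ for some $r$.*

**Proof** *Step 1: a step with little spreading.* Give the path $z_k,\dots,z_0$ the weight $\frac1N\prod_r\mathrm Q_r(z_r,z_{r-1})$, and write $g_r=\mathrm G_r(z_r,z_0)$. Thus $g_0=1$. The paths with $g_k>\rho=\theta^k$ have expected total weight $\chi$. On such a path, the least $r\ge1$ with $g_r>\theta^r$ satisfies $g_r>\theta g_{r-1}$ and $g_r>\rho$.

Give the triple $(a,b,c)$ the weight $\frac1N\mathrm Q_r(a,b)\mathrm G_{r-1}(b,c)$. By substochasticity, this is at least the weight of all paths with $(z_r,z_{r-1},z_0)=(a,b,c)$. So for some fixed $r$, the triples with

$$\mathrm G_r(a,c)>\theta\,\mathrm G_{r-1}(b,c)\qquad\text{and}\qquad\mathrm G_r(a,c)>\rho$$

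have expected weight at least $1/(200k)$. We remove two kinds of triples from this collection.

- Those with $\mathrm G_{r-1}(b,c)<\rho/K$. They satisfy $\mathrm G_{r-1}(b,c)<\mathrm G_r(a,c)/K$, so their weight is at most $1/K$.
- Those with $\sum_z\mathrm H(z,c)>K$. The entries of $\mathrm H$ sum to at most $N$, so there are at most $N/K$ such $c$. Each carries weight at most $1/N$.

Since $\mathrm G_r\le\mathrm H$, the triples satisfying

$$\mathrm H(a,c)>\theta\,\mathrm G_{r-1}(b,c),\qquad\mathrm G_{r-1}(b,c)\ge\rho/K,\qquad\sum_z\mathrm H(z,c)\le K\tag{2}$$

have expected weight at least $\frac1{200k}-\frac2K=\frac1{400k}$.

*Step 2: passing to a fresh game.* The weights can only increase if we replace $\mathrm Q_r/N$ by $\mathrm C/N$, the empirical distribution of the $m$ games. The matrix $\mathrm H$ depends symmetrically on these games. So if $(a,b)$ is the last of them,

$$\mathbb E\sum_{c\text{ satisfying (2)}}\mathrm G_{r-1}(b,c)\ge\frac1{400k}.$$

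For this game, $\mathrm H'(a,c)=\mathrm H(a,c)-\mathrm G_{r-1}(b,c)/d$. Since $d\ge2/\theta$, condition (2) implies

$$\min\{\mathrm J(a,c),\mathrm J(b,c)\}\ge\mathrm G_{r-1}(b,c)\ge\rho/K,\qquad\sum_z\mathrm J(z,c)\le3K/\theta .\tag{3}$$

Let $\kappa(a,b)\le1$ be the sum of $\mathrm G_{r-1}(b,c)$ over all $c$ satisfying (3). The last game is independent of $\mathrm J$ and $\mathrm G_{r-1}$. Hence $\mathbb E\kappa(a,b)\ge1/(400k)$ also holds for a fresh game from $\nu$.

*Step 3: covering.* Suppose that $c$ satisfies (3), and write $g=\mathrm G_{r-1}(b,c)$. If $\tau_c\in[g/2,g]$, then $U_c$ contains $a$ and $b$, and it has at most $\frac{3K}\theta\cdot\frac{2K}\rho=\Lambda$ elements. The thresholds are independent, so $(a,b)$ is covered with probability at least $1-e^{-\kappa(a,b)/2}\ge\kappa(a,b)/3$. A fresh game is therefore covered with probability at least $1/(1200k)$.

*Step 4: learning.* Let $\mathrm Z$ be block diagonal, with the comparison matrices of the remaining sets as its blocks. Applying Lemma 1 to each block in separate coordinates shows that $\mathrm Z\in\mathcal Z(D,\beta')$. The predictor $h_{\mathrm Z}$ equals $\mathrm W$ on covered pairs and zero elsewhere. Thus $\mathbb E\,\mathrm{adv}_\nu(h_{\mathrm Z})\ge\frac1{1200k}-2\eta$.

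Finally, $\mathbb ED\le\sum_{z,c}\mathrm J(z,c)\le3N/\theta$. By Jensen's inequality, the expected loss in Lemma 3 is at most $6\beta'\sqrt{3/(\theta d)}\le\eta$. The remaining advantage is at least $\frac1{1200k}-3\eta\ge\eta$. ■

### 5.5. Combining the predictors

**Lemma 9 (Weak learner)** *Let $\gamma=\eta/8$. There is a polynomial-time algorithm that takes*

$$m_*=O\big(k^4\,n\,(\log n)^{2/k}(\log\log n)^2\big)$$

*independent games from $\mu$ and returns a predictor $h$ with values in $[-1,1]$. For every $\mu$ it satisfies $\mathbb E\,\mathrm{adv}_\mu(h)\ge-\gamma$. If $\mathrm{opt}(\mu)\le\eta$, it satisfies $\mathbb E\,\mathrm{adv}_\mu(h)\ge\gamma$.*

**Proof** The candidates are the zero predictor, $h_0$, the $2k$ walk predictors and the $k$ small-set predictors. The last two kinds are averaged over copies, and their calls to Lemma 3 may share one sample. We return the candidate with the largest empirical advantage on $m$ further games. In total we use $m_0+(4k+1)m$ games, where $m\le2nd/\eta$.

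The best candidate always has nonnegative advantage. If $\mathrm{opt}(\mu)\le\eta$, condition on the first $m_0$ games. On the event of Lemma 4, either $h_0$ has advantage at least $\eta/2$, or $\nu$ is regular and Lemma 7 or Lemma 8 applies. So the best advantage has expectation at least $\eta/4$.

Each empirical advantage has variance at most $1/m$. The selection therefore loses at most $2\sqrt{(3k+2)/m}\le\eta/8$ in expectation, where we used $m\ge108n/\eta^3$. ■

## 6. Learning to gamble

### 6.1. Independent games

Put $S_k=k^6\,n\,(\log n)^{2/k}(\log\log n)^2$.

**Theorem 2 (Main theorem)** *Let $1\le k\le\log n$ be an integer and let $0<\varepsilon\le1/2$. There is an algorithm that takes $O(S_k\,\varepsilon^{-1}\log\varepsilon^{-1})$ independent games from an arbitrary distribution $\mu$, runs in time polynomial in $n$ and $1/\varepsilon$, and returns a predictor $F$ with*

$$\mathbb E\,\mathrm{err}_\mu(F)\le O(k)\cdot\mathrm{opt}(\mu)+\varepsilon .$$

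*The constants and the degree of the polynomial are absolute. The algorithm does not need to know $\mathrm{opt}(\mu)$.*

**Proof** Let $\ell(z)=e^{-z}$ for $z\ge0$ and $\ell(z)=1-z$ for $z<0$. Put $w(z)=-\ell'(z)=\min\{1,e^{-z}\}$. We have $\ell''\le w$ almost everywhere, and $w(z+\Delta)\le2w(z)$ for $|\Delta|\le1/2$. Hence

$$\ell(z+\Delta)\le\ell(z)-w(z)\Delta+w(z)\Delta^2\qquad(|\Delta|\le1/2).\tag{4}$$

Let $\alpha=\gamma/6$, $I=\lceil2\alpha^{-2}\log\varepsilon^{-1}\rceil$ and $F_0=0$. Define the shifted margin

$$z_t(a,b)=F_t(a,b)+\log\varepsilon^{-1}-t\alpha^2 .$$

In stage $t=0,\dots,I-1$, the algorithm does the following.

1. It draws $\lceil2m_*/\varepsilon\rceil$ games and accepts each with probability $w(z_t(a,b))$.
2. If at least $m_*$ are accepted, it applies Lemma 9 to the first $m_*$ of them and obtains $h$. Otherwise it sets $h=0$.
3. It sets $F_{t+1}=F_t+\alpha h$.

The output is $F_I$. Since $I=O(k^2\log\varepsilon^{-1})$, the number of games and the running time are as claimed.

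Condition on the stages before $t$. Put $\Phi_t=\mathbb E_\mu\ell(z_t)$ and $\omega_t=\mathbb E_\mu w(z_t)$. Given their number, the accepted games are independent draws from $\mu_t=w(z_t)\mu/\omega_t$. Inequality (4) with $\Delta=\alpha h-\alpha^2$ yields

$$\Phi_{t+1}-\Phi_t\le\omega_t\big(3\alpha^2-\alpha\,\mathrm{adv}_{\mu_t}(h)\big).$$

Let $\varepsilon'=\max\{\varepsilon,\mathrm{opt}(\mu)/\eta\}$. There are two cases.

- If $\omega_t\ge\varepsilon'$, then $\mathrm{opt}(\mu_t)\le\mathrm{opt}(\mu)/\omega_t\le\eta$. By Chebyshev's inequality, enough games are accepted with probability at least $1/2$. So $\mathbb E\,\mathrm{adv}_{\mu_t}(h)\ge\gamma/2=3\alpha$, and $\Phi$ does not increase in expectation.
- If $\omega_t<\varepsilon'$, we still have $\mathbb E\,\mathrm{adv}_{\mu_t}(h)\ge-6\alpha$. So $\Phi$ increases by at most $9\varepsilon'\alpha^2$ in expectation.

Since $\Phi_0=\varepsilon$, we obtain $\mathbb E\Phi_I\le\varepsilon'(1+9I\alpha^2)$.

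If $F_I(a,b)\le0$, then $z_I(a,b)\le-I\alpha^2/2$, and so $\ell(z_I(a,b))\ge1+I\alpha^2/2$. Therefore

$$\mathbb E\,\mathrm{err}_\mu(F_I)\le18\varepsilon'\le18\varepsilon+18\,\mathrm{opt}(\mu)/\eta .$$

Running the algorithm with $\varepsilon/18$ completes the proof. ■

The choices $k=\lceil3/\delta\rceil$ and $k=\lceil\log\log n\rceil$ give the last two lines of Table 1.

**Corollary 3 (Constant factor)** *For every fixed $\delta\in(0,1]$ and all large $n$, expected error $O(\mathrm{opt}(\mu)/\delta)+\varepsilon$ is achievable in polynomial time from $O(n\log^\delta n\cdot\varepsilon^{-1}\log\varepsilon^{-1})$ independent games.*

**Corollary 4 (Doubly logarithmic factor)** *Expected error $O(\log\log n)\cdot\mathrm{opt}(\mu)+\varepsilon$ is achievable in polynomial time from $O(n(\log\log n)^8\cdot\varepsilon^{-1}\log\varepsilon^{-1})$ independent games.*

### 6.2. Online gambling in random order

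**Corollary 5 (Random order)** *Suppose that an adversary fixes $T$ games with their outcomes, that $T$ is known, and that the games are presented in uniformly random order. Let $\mathrm{OPT}$ be the number of upsets of the best ranking. For each integer $1\le k\le\log n$, a polynomial-time online algorithm makes at most*

$$O(k)\cdot\mathrm{OPT}+O\big(S_k\log^2(2+T/S_k)\big)$$

*mistakes in expectation.*

**Proof** Let $\mu$ be uniform on the $T$ games, so that $\mathrm{opt}(\mu)=\mathrm{OPT}/T$. A prefix of the sequence can simulate equally many independent draws from $\mu$. If $j$ games have been used so far, we repeat a uniformly chosen one of them with probability $j/T$, and otherwise take the next unused game.

In rounds $2^{i+1}\le t<2^{i+2}$, use the predictor of Theorem 2 trained on the first $2^i$ games. Once $2^i$ exceeds a constant multiple of $S_k$, this sample allows

$$\varepsilon_i=O\big(S_k2^{-i}\log(2+2^i/S_k)\big).$$

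The earlier rounds cost $O(S_k)$ mistakes.

Given the prefix, game $t$ is uniform among the remaining games, of which there are at least $T/2$. So its mistake probability is at most twice the error of the predictor under $\mu$. Summing over all rounds gives $O(k)\cdot\mathrm{OPT}+O(S_k+\sum_i2^i\varepsilon_i)$, which is the stated bound. ■

For example, let $\delta$ be fixed and let the season have $T=n(\log n)^{O(1)}$ games in random order. Then the bound is $O(\mathrm{OPT}+n\log^\delta n)$.

## 7. Conclusion

We studied gambling on independent games with arbitrary outcomes. If a constant factor on the error of the best ranking is allowed, the $\log^2n$ overhead of the semidefinite relaxation falls to $\log^\delta n$. The main case of our algorithm keeps both the relaxation and the log-determinant. It changes the loss matrices, which random walks turn from sparse into diffuse.

Three questions remain open.

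1. Is a constant factor achievable in polynomial time from $O(n)$ independent games at fixed accuracy?
2. Is the factor $1$ achievable from $o(n\log^2n)$ independent games?
3. Are $O(\mathrm{OPT}+n\log n)$ mistakes achievable in polynomial time in adversarial order? Our proof does not extend to this case, because Lemma 7 needs the next game to have the same law as the games that built the layers.

## Appendix A. Proof of Lemma 1

Identify each element with its rank in $\{0,\dots,D-1\}$, written with $\lceil\log_2D\rceil$ bits. Index the coordinates by nonempty bit strings.

Let $y'_b$ equal $1$ on the prefixes of $b$ and zero elsewhere. For each prefix $\pi0$ of $a$, put $y_a(\pi1)=1$. For each prefix $\pi1$ of $a$, put $y_a(\pi0)=-1$. All other coordinates of $y_a$ are zero.

Both vectors have squared norm $\lceil\log_2D\rceil$. If $a=b$, their supports are disjoint. Otherwise the supports share exactly one coordinate, determined by the first bit in which $a$ and $b$ differ. Its contribution is $1$ if $a<b$ and $-1$ if $a>b$. ■
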